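\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\newcommand{\mS}{\mathcal S}
\newcommand{\mT}{\mathcal T}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}

\title{Polynomial flows as optimal controls\\ of growth-fragmentation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the controls which maximize the growth rate of $\dot x=(G+\alpha(t)F)x$. Here $G$ describes the growth of polymers, $F$ their binary fragmentation, and the scalar control $\alpha$ lies between two positive bounds. With three polymer sizes, some constant or periodic control is always optimal. We prove that the problem becomes universal when the number of sizes is finite but unrestricted.

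Let $K$ be a compact invariant set of a polynomial vector field. Assume that $K$ is isolated within some real algebraic set, and that its equilibria have simple nonzero eigenvalues. We construct a process, in which growth may skip sizes, whose optimal trajectories have an exact topological copy of the flow on $K$ as their turnpike. Examples include the Lorenz flow, horseshoes, and a process whose only optimal regime is weakly mixing.

When growth proceeds one size at a time we prove an approximate version. For every ergodic stationary law of controls, there is an open set of rates for which all optimal controls have statistics as close to that law as we wish.
\end{abstract}

\section{Introduction}

The subject of this paper is the long-time optimal control of the $n$-dimensional system
\begin{equation}\label{eq:syst}
\dot x_\alpha(t)=(G+\alpha(t)F)\,x_\alpha(t),\qquad x_\alpha(0)=x\in\R_+^n\setminus\{0\}.
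\end{equation}
The off-diagonal entries of $G$ and $F$ are nonnegative, $G+F$ is irreducible, and $m^TF=0$ for a positive vector $m$. The control is measurable with values in $[a,A]$, where $0<a<A$ are fixed. The best reward and its exponent are
\[
V(T,x)=\sup_\alpha\,\la m,x_\alpha(T)\ra,\qquad \lambda_{HJ}=\lim_{T\to+\infty}\frac1T\log V(T,x).
\]
We call a control \emph{optimal} if $\frac1T\log\la m,x_\alpha(T)\ra\to\lambda_{HJ}$. The exponent of a constant control is a Perron eigenvalue $\lambda_P(\alpha)$, and that of a periodic control is a Floquet eigenvalue $\lambda_F(\alpha)$.

Calvez and Gabriel \cite{CG} compared these three quantities for $n=3$. In their simulations of a growth-fragmentation model, the optimal trajectories approach the best Perron eigenvector, and the control settles weakly at an interior value. The first question they leave open is what happens in higher dimension.

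We show that the Perron eigenvector can then be replaced by a compact invariant set of an arbitrary polynomial differential equation, subject only to the conditions {\bf(H1-2)} below (Theorem \ref{th:main}). The realization is exact. Constant optimal controls correspond to equilibria, periodic ones to closed orbits, and the statistics of optimal controls to invariant measures. This holds although the system is linear, has a single control, and forgets its initial direction exponentially fast under every control.

\subsubsection*{Motivations and model}

The problem comes from Protein Misfolding Cyclic Amplification \cite{Soto}, in which prion polymers are multiplied by incubation and sonication. The entry $x_j$ counts the polymers of size $j$, the vector $m$ is $(1\ 2\ \cdots\ n)^T$, and $\alpha$ is the intensity of sonication. Whether modulating $\alpha$ helps is asked in \cite{CDG}, and a variant with non-affine control is treated in \cite{CGS}.

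We call $(G,F)$ a \emph{growth-fragmentation pair} if, for all $\phi\in\R^n$,
\begin{equation}\label{eq:GF}
(G^T\phi)_j=\sum_{l>j}\tau_{jl}(\phi_l-\phi_j),\qquad
(F^T\phi)_j=\sum_{1\le i\le j/2}\beta_{ij}(\phi_i+\phi_{j-i}-\phi_j),
\end{equation}
with nonnegative rates. A polymer of size $j$ grows to size $l$ at rate $\tau_{jl}$, and splits into the sizes $i$ and $j-i$ at rate $\alpha\beta_{ij}$. Growth conserves the number of polymers and fragmentation conserves their mass. We say that the pair is irreducible if $G+F$ is, and that it has \emph{unit steps} if $\tau_{jl}=0$ for $l>j+1$. The example of \cite{CG} is the case of unit steps with $n=3$.

The exact realization uses steps of several units. For unit steps we prove that any ergodic statistics can be approximated by those of the optimal controls, on an open set of rates (Theorem \ref{th:unit}).

\subsubsection*{Earlier work}

For $n=2$ a constant control is optimal \cite{GSM,CGG}. This fails for general positive systems when $n=3$ \cite{FMC}. Calvez, Gabriel and Gaubert \cite{CGG} found an optimal limit cycle numerically. They also proved that $\lambda_{HJ}$, a Hamilton-Jacobi eigenvector and calibrated trajectories (hence optimal controls) exist in every dimension. Bochi and Morris \cite{BM} proved that a constant or periodic control attains $\lambda_{HJ}$ whenever $n\le3$. An example of Morris, described in \cite[\S1]{BM}, shows that this fails in dimension four. It is a tensor product of two rotating planar systems, so it is not positive, and its extremal trajectories are quasi-periodic. In discrete time, Sturmian optimal sequences go back to \cite{BoM}.

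Realization theorems are known when a whole function may be chosen. Ma\~n\'e \cite{Mane} turns the orbits of a vector field $X$ into minimizers of the Lagrangian $|v-X|^2$. Jenkinson \cite{Jen} shows that each ergodic measure is the unique maximizer of some continuous function. In \eqref{eq:syst} the reward is the mass, and only finitely many rates are available.

We borrow from Ma\~n\'e the idea of a cost which vanishes on the prescribed dynamics. We also use the bilinear realization of polynomials in filters \cite{Bro,BC}, the convexity argument of positive realization theory \cite{BF}, and Takens' embedding by derivatives \cite{Tak}. The main new ingredient is the exact identity of Proposition \ref{prop:adjoint}, which holds within the class \eqref{eq:GF}.

\subsubsection*{Main assumptions}

Let $X$ be a polynomial vector field on $\R^d$, with flow $\varphi_t$. Let $M\subset\R^d$ be a real algebraic set (possibly $\R^d$), and let $U\subset\R^d$ be compact. We denote by $K$ the union of the complete orbits of $X$ contained in $M\cap U$. It is compact and invariant.
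\begin{description}
\item[(H1)] The set $K$ is nonempty and lies in the interior of $U$.
\item[(H2)] At each zero of $X$ in $K$, if there is any, the eigenvalues of $DX$ are simple and nonzero.
\end{description}
Both hold with $K=M$ if $M$ is a nonempty compact invariant algebraic set without equilibria, and $U$ is a large ball.

\medskip
Section \ref{sec:adjoint} constructs pairs whose loss of growth is measured by a given polynomial. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:unit} deals with unit steps. We discuss the restrictions in Section \ref{sec:persp}. Two results on polynomial vector fields are proved in the Appendix.

\section{Prescribing the loss of growth}\label{sec:adjoint}

Let $\mA$ be the set of measurable controls $\alpha:\R\to[a,A]$, with the weak-$*$ topology of $L^\infty$. It is compact and metrizable, and we fix a metric on it. The shift $S_t\alpha=\alpha(t+\cdot)$ is a continuous flow on $\mA$.

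For an irreducible pair, the entries of the propagator of \eqref{eq:syst} over a unit time lie between two positive constants which do not depend on $\alpha$. Hence
\begin{equation}\label{eq:harnack}
(x_\alpha(t))_j\le C\,(x_\alpha(t))_l\qquad\text{for all $j,l$ and all $t\ge1$.}
\end{equation}
Let $y_\alpha=x_\alpha/\la m,x_\alpha\ra$ be the projection on the simplex $\mS=\{y\ge0:\la m,y\ra=1\}$. By Birkhoff's contraction theorem (see \cite[Lemma 5]{CGG}), each $\alpha\in\mA$ has exactly one projected trajectory which stays in $\mS$ for all $t\in\R$. We write it $e(S_t\alpha)$. For some $\gamma>0$,
\begin{equation}\label{eq:contraction}
|y_\alpha(t)-e(S_t\alpha)|\le C\exp(-\gamma t)\qquad(t\ge0).
\end{equation}
Propagators depend continuously on $\alpha\in\mA$, so \eqref{eq:contraction} shows that $e:\mA\to\mS$ is continuous.

We read the future of the control through a chain of $k$ filters:
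\begin{equation}\label{eq:filter}
-\dot w_1=1-w_1-\alpha w_1,\qquad -\dot w_i=w_{i-1}-w_i\quad(2\le i\le k).
\end{equation}
In backward time the cube $[0,1]^k$ is invariant, and any two solutions converge to each other. There is a unique solution $w^\alpha$ which is bounded on $\R$, namely
\[
w_1^\alpha(t)=\int_t^\infty \exp\Big(-\int_t^s(1+\alpha)\Big)ds,\qquad w^\alpha_i(t)=\int_t^\infty \exp(t-s)\,w^\alpha_{i-1}(s)\,ds.
\]
It lies in the cube, and $w^\alpha(0)$ is continuous in $\alpha$. Along any solution of \eqref{eq:filter}, a polynomial $f$ satisfies $-\frac{d}{dt}f(w)=(\mG f+\alpha\mF f)(w)$, where
\[
\mG=\sum_{i=1}^k(w_{i-1}-w_i)\,\partial_i\quad(\text{with }w_0=1),\qquad \mF=-w_1\partial_1 .
\]
We write $\one=(1,\dots,1)$ for the zero of the vector field $\mG$.

\begin{proposition}\label{prop:adjoint}
Let $P\ge0$ be a polynomial on $\R^k$ with $P(\one)=1$. There exist an irreducible growth-fragmentation pair, a number $\lambda>0$, a vector $c\in\R_+^n\setminus\{0\}$, and a polynomial map $\Phi:\R^k\to\R^n$ with $1\le\Phi_j\le4$ on the cube, such that
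\begin{equation}\label{eq:intertwine}
F^T\Phi=\mF\Phi,\qquad G^T\Phi=(\mG+\lambda)\Phi-P\,c .
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be the space of polynomials of degree at most $\max(1,\deg P)$. List its monomials $w^\kappa$ as $p_0=1,p_1,\dots,p_{N-1}$, by nondecreasing weight $\sum_i i\kappa_i$. Let $d_i$ be the degree of $p_i$ and $b_i$ its degree in $w_1$. Then
\[
\mF p_i=-b_ip_i,\qquad (\mG+d_i)p_i\in\mathrm{span}(p_0,\dots,p_{i-1}).
\]
Put $f_i=\epsilon_ip_i$, and let $\|\cdot\|$ be the $\ell^1$ norm in the basis $(f_i)$. We take $\epsilon_0=1/2$, and choose $\epsilon_1,\epsilon_2,\dots\in(0,1/2]$ successively so that $\|(\mG+d_i)f_i\|\le1/4$. We shall use the following elementary fact.
\begin{quote}
$(*)$ If $g\in\mathrm{span}(f_0,\dots,f_i)$ and $\|g\|<1$, then $2+g$ is a convex combination, with positive weights, of the polynomials $2\pm f_l$, $l\le i$.
\end{quote}

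The space $E_0=\{f\in E:f(\one)=0\}$ is invariant under $\mG$, with eigenvalues $-d_1,\dots,-d_{N-1}$, all at most $-1$. For small $\lambda>0$, put
\[
\Psi=3+3\lambda(\mG+\lambda)^{-1}(P-1),\qquad\text{so that}\qquad(\mG+\lambda)\Psi=3\lambda P .
\]
Since $P-1\in E_0$, we have $\Psi-3\in E_0$ and $\Psi-3=O(\lambda)$. Define $\Psi_0=3$ and
\[
\Psi_i-\Psi=\frac{\mG+d_i}{d_i-\lambda}\,(\Psi_{i-1}-\Psi)\qquad(1\le i\le N-1).
\]
Then $\Psi_i=3+O(\lambda)$. The Cayley-Hamilton theorem on $E_0$ gives $\Psi_{N-1}=\Psi$. Moreover
\begin{equation}\label{eq:ladder}
(d_i-\lambda)(\Psi_i-\Psi_{i-1})=(\mG+\lambda)\Psi_{i-1}-3\lambda P .
\end{equation}

We take $n=6N-1$ and divide the sizes into three groups.
\begin{itemize}
\item For the \emph{small} sizes $1\le j\le3N-1$, we set $\Phi_j=1$.
\item For the \emph{intermediate} sizes $3N\le j\le5N-1$, the $\Phi_j$ are, by increasing size,
\[2+f_{N-1},\quad 2-f_{N-1},\quad\dots,\quad 2+f_0,\quad 2-f_0.\]
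\item For the \emph{large} sizes $j=5N+i$, $0\le i\le N-1$, we set $\Phi_j=\Psi_i$.
\end{itemize}
Let $c_j=3\lambda$ for the large sizes and $c_j=0$ otherwise. The bounds on $\Phi$ hold when $\lambda$ is small. We now choose the rates and check \eqref{eq:intertwine} row by row.

\emph{Growth.} The large size $5N+i-1$ grows by one unit at rate $d_i-\lambda$. Its row is \eqref{eq:ladder}, and the row of the size $n$ is $(\mG+\lambda)\Psi=3\lambda P$.

A size $j<5N$ for which $\Phi_j$ is a constant $\theta\in\{1,\frac32,\frac52\}$ grows to the size $5N$ at rate $\lambda\theta/(3-\theta)$. This gives $(G^T\Phi)_j=\lambda\theta$, as required.

Now let $\Phi_j=2\pm f_i$ with $i\ge1$. For $\lambda\le1/10$, fact $(*)$ shows that
\[
\frac{(\mG+d_i)\Phi_j}{d_i-\lambda}=2+\frac{2\lambda\pm(\mG+d_i)f_i}{d_i-\lambda}
\]
is a convex combination $\sum_lq_l\Phi_l$ over intermediate sizes $l>j$. With $\tau_{jl}=(d_i-\lambda)q_l$ we get $(G^T\Phi)_j=(\mG+d_i)\Phi_j-(d_i-\lambda)\Phi_j=(\mG+\lambda)\Phi_j$.

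\emph{Fragmentation.} Small sizes do not split, and $\mF1=0$. An intermediate size $j$ with $\Phi_j=2\pm f_i$ splits at rate $b_i$ into $3N-1$ and $j-3N+1$, which are both small. This gives $(F^T\Phi)_j=b_i(2-\Phi_j)=\mF\Phi_j$.

For a large size $j$ we have $\Phi_j+\mF\Phi_j-1=2+O(\lambda)$. For small $\lambda$, fact $(*)$ writes this polynomial as a convex combination $\sum_lq_l\Phi_l$ over all intermediate sizes, with $q_l>0$. We let $j$ split into $l$ and $j-l$ at rate $q_l$. The size $j-l$ is small, so
\[
(F^T\Phi)_j=\sum_lq_l(\Phi_l+1-\Phi_j)=\mF\Phi_j .
\]

\emph{Irreducibility.} Growth leads from every size below $5N$ to $5N$, and then through all the large sizes up to $n$. Every large size splits into every intermediate size. The complementary fragments $j-l$ cover all the small sizes.
\end{proof}

By \eqref{eq:intertwine}, any solutions $x$ of \eqref{eq:syst} and $w$ of \eqref{eq:filter} with the same control satisfy
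\begin{equation}\label{eq:identity}
\frac{d}{dt}\la\Phi(w),x\ra=\lambda\la\Phi(w),x\ra-P(w)\,\la c,x\ra .
\end{equation}
Take $w=w^\alpha$ and set $\pi(\alpha)=P(w^\alpha(0))$, a continuous nonnegative function on $\mA$. The quantity $\la\Phi(w),x\ra$ is comparable to $\la m,x\ra$. By \eqref{eq:harnack}, it is also comparable to $\la c,x\ra$ for $t\ge1$. Dividing \eqref{eq:identity} by it and integrating, we find
\begin{equation}\label{eq:loss}
\frac1C\int_0^T\pi(S_t\alpha)\,dt-C\ \le\ \lambda T-\log\frac{\la m,x_\alpha(T)\ra}{\la m,x\ra}\ \le\ C\int_0^T\pi(S_t\alpha)\,dt+C,
\end{equation}
where $C$ does not depend on $\alpha$, $x$ or $T$.

\section{Optimal controls and polynomial flows}\label{sec:main}

\subsection{Statement of the result}

A \emph{regime} of a control $\alpha$ is a limit point, as $T\to+\infty$, of the measures $\frac1T\int_0^T\delta_{S_t\alpha}\,dt$. It is a shift-invariant probability measure on $\mA$. A periodic control has a single regime, whose support is the set of its translates.

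\begin{theorem}[Universality]\label{th:main}
Assume {\bf(H1-2)} and let $0<a<A$. There exist an integer $n$, an irreducible growth-fragmentation pair with $n$ sizes and $\lambda_{HJ}>0$, and a rational function $R$ with $a<R<A$ on $K$, such that the following holds. Put
\[
\alpha_z(t)=R(\varphi_tz),\qquad \mK=\{\alpha_z:z\in K\}\subset\mA,\qquad \mT=e(\mK)\subset\mS .
\]
\begin{enumerate}[(i)]
\item The maps $z\mapsto\alpha_z$ and $z\mapsto e(\alpha_z)$ are homeomorphisms from $K$ onto $\mK$ and $\mT$. They carry the flow of $X$ to the shift and to the projected dynamics of \eqref{eq:syst}.
\item There is $C$ such that $\la m,x_{\alpha_z}(T)\ra\ge V(T,x)/C$ for all $z\in K$, all $x$ and all $T$.
\item A control is optimal if and only if all its regimes are carried by $\mK$. In particular, a constant or periodic control is optimal if and only if it belongs to $\mK$.
\item For each $\eta>0$ there is $C_\eta$, independent of $T$ and $x$, with the following property. If $\alpha\in\mA$ attains $V(T,x)$, then $(S_t\alpha,y_\alpha(t))$ is within distance $\eta$ of the set $\{(\alpha_z,e(\alpha_z)):z\in K\}$ for all $t\in[0,T]$ outside a set of measure at most $C_\eta$.
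\end{enumerate}
\end{theorem}

In view of (iv), we call $\mT$ the \emph{turnpike}.

\begin{corollary}\label{cor:examples}
Each of the following occurs for some irreducible growth-fragmentation pair.
\begin{enumerate}[(a)]
\item The turnpike is conjugate to the global attractor of the Lorenz equations with the classical parameters.
\item The turnpike is orbit equivalent to a given locally maximal hyperbolic set, without equilibria, of a smooth vector field on $\R^d$ (for instance a suspended horseshoe).
\item The turnpike is conjugate to a given nonzero linear flow on a torus of any dimension.
\item All optimal controls have one and the same regime, which is non-atomic and weakly mixing. No constant, periodic or almost periodic control is optimal.
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem \ref{th:main}}

We look for a polynomial $P$ which vanishes along $w^\alpha$ exactly when $\alpha$ encodes an orbit in $K$. Estimate \eqref{eq:loss} then identifies the optimal controls. A last step shows that distinct orbits remain distinct in the simplex. We write $Xh$ for the derivative of a function $h$ along $X$.

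\paragraph{Step 1- Choice of an observable.}
Let $Z_0$ be the set of zeros of $X$ in $K$. By {\bf(H2)} these points are isolated among the complex zeros of $X$. So $Z_0$ is finite, and the remaining complex zeros form an algebraic set which is stable under conjugation. Let $\Delta$ be the sum of the squares of real polynomials defining this set. Then $\Delta>0$ on $K$, and the zeros of $X$ in
\[
\Omega=\{z\in\C^d:\Delta(z)\ne0\}
\]
are exactly the points of $Z_0$.

The map $z\mapsto\zeta=(z,1/\Delta(z))$ identifies $\Omega$ with a closed algebraic subset of $\C^{d+1}$. Let $\mV_r$ be the space of real polynomials of degree at most $r$ in $\zeta$. We fix $k=4d+1$ and put $J_h=(h,Xh,\dots,X^{k-1}h)$. The next lemma is proved in Appendix \ref{ap:embedding}.

\begin{lemma}\label{lem:embedding}
For all large $r$ and almost every $h\in\mV_r$, the map $J_h:\Omega\to\C^k$ is injective and proper, and its first $k-1$ components form an immersion of $\Omega\cap\R^d$.
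\end{lemma}

Fix $\bar\alpha\in(a,A)$ and let $\bar w=1/(1+\bar\alpha)$. We also want $h$ to be close to $\bar w$ on $K$, and larger than $1$ outside $U$. Choose $\rho$ with $|\zeta|<\rho$ on $K$. By {\bf(H1)} and the Weierstrass theorem, there is a real polynomial $p(\zeta)$ with $|p|<1$ on $K$, and $|p|>1$ at all $\zeta\in\R^{d+1}$ with $|\zeta|\le\rho$ and $z\notin\mathrm{int}\,U$. Put
\[
h_0=\bar w+p^{2j}+\Big(\rho^{-2}\sum_l\zeta_l^2\Big)^{r/2},
\]
with $j$ large, and then $r$ even and large. On $K$, the functions $X^i(h_0-\bar w)$, $0\le i\le k$, are as small as we wish. At real points outside $U$ we have $h_0\ge\bar w+\max(1,|\zeta/\rho|^r)$. So every $h\in\mV_r$ close enough to $h_0$ is larger than $1$ at these points.

We choose such an $h$ which also satisfies Lemma \ref{lem:embedding}, and define
\[
H_i=(1-X)^{k-i}h\quad(0\le i\le k),\qquad H=(H_1,\dots,H_k),\qquad R=\frac{1-H_0}{H_1}.
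\]
All the $H_i$ are close to $\bar w$ on $K$, so $R$ is close to $\bar\alpha$ there. We have thus arranged that
\begin{equation}\label{eq:h}
H_1>0,\quad a<R<A,\quad h<1\quad\text{on }K,\qquad\qquad h>1\quad\text{on }(\Omega\cap\R^d)\setminus U .
\end{equation}
The map $H$ is an invertible linear image of $J_h$, so it is injective and proper. In the same way $(H_2,\dots,H_k)$ is an immersion of $\Omega\cap\R^d$.

We have $-XH_i=H_{i-1}-H_i$ and $H_0=1-RH_1$. Hence, for $z\in K$, the curve $H(\varphi_tz)$ is a bounded solution of \eqref{eq:filter} with control $\alpha_z$. That is,
\begin{equation}\label{eq:wz}
w^{\alpha_z}(t)=H(\varphi_tz).
\end{equation}
It follows that the continuous map $z\mapsto\alpha_z$ is injective. It satisfies $S_t\alpha_z=\alpha_{\varphi_tz}$.

\paragraph{Step 2- Construction of the polynomial.}
Let $M_\C\subset\Omega$ be the set of complex solutions of real equations defining $M$. Its image $H(M_\C)$ is constructible by Chevalley's theorem. It is closed because $H$ is proper. A closed constructible set is algebraic.

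If $H(z)$ is real, then $H(\bar z)=H(z)$, and $z$ is real by injectivity. So the set of real points of $H(M_\C)$ is exactly $H(M\cap\Omega)$. Taking a sum of squares, we obtain a polynomial $P\ge0$ on $\R^k$ with
\[
\{P=0\}=H(M\cap\Omega).
\]

\begin{lemma}\label{lem:curves}
Let $w$ solve \eqref{eq:filter} on an interval, for some bounded measurable $\alpha$. Suppose that $w$ lies in the cube and that $P(w)\equiv0$. Then $w(t)=H(z(t))$, where $z(t)$ is an integral curve of $X$ in $M\cap U$. Moreover $\alpha H_1(z)=1-H_0(z)$ almost everywhere.
\end{lemma}

\begin{proof}
The curve $z=H^{-1}(w)$ lies in $M$. It is continuous because $H$ is a proper injection. It lies in $U$ by \eqref{eq:h}, since $h(z)=w_k\le1$.

The functions $w_2,\dots,w_k$ are $C^1$ and $(H_2,\dots,H_k)$ is an immersion, so $z$ is $C^1$. The equations \eqref{eq:filter} for $i\ge2$ read $dH_i(\dot z-X(z))=0$. Hence $\dot z=X(z)$. The equation for $w_1$ gives the last assertion.\end{proof}

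The constant $w\equiv\one$ solves \eqref{eq:filter} with $\alpha\equiv0$. If $P(\one)$ were zero, the lemma would give a point of $K$ where $h=1$, against \eqref{eq:h}. We may therefore normalize $P(\one)=1$. Let $(G,F)$, $\lambda$, $c$ and $\Phi$ be given by Proposition \ref{prop:adjoint}. Lemma \ref{lem:curves} and \eqref{eq:wz} give
\begin{equation}\label{eq:K}
\mK=\{\alpha\in\mA:\ \pi(S_t\alpha)=0\text{ for all }t\in\R\}.
\end{equation}

\paragraph{Step 3- Identification of the optimal controls.}
Since $\pi\ge0$ and $\mK\neq\emptyset$, estimate \eqref{eq:loss} gives $\lambda_{HJ}=\lambda$ and (ii).

It also shows that $\alpha$ is optimal if and only if $\frac1T\int_0^T\pi(S_t\alpha)\,dt\to0$. This means that $\int\pi\,d\nu=0$ for every regime $\nu$ of $\alpha$, in other words that $\pi$ vanishes on the support of $\nu$. That support is shift-invariant, so (iii) follows from \eqref{eq:K}.

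Suppose now that $\alpha$ attains $V(T,x)$. Comparing it in \eqref{eq:loss} with a control of $\mK$, we get $\int_0^T\pi(S_t\alpha)\,dt\le C'$, with $C'$ independent of $T$ and $x$. Let $\mU$ be an open neighbourhood of $\mK$. By \eqref{eq:K}, the open sets
\[
\Big\{\alpha'\in\mA:\ \int_{-L}^L\pi(S_s\alpha')\,ds>\frac1L\Big\}
\]
increase to $\mA\setminus\mK$ as $L\to+\infty$. For some $L$, this set contains the compact set $\mA\setminus\mU$. By Fubini's theorem, the times $t\in[0,T]$ with $S_t\alpha\notin\mU$ then have measure at most $2L+2L^2C'$. Together with \eqref{eq:contraction} and the continuity of $e$, this proves (iv).

\paragraph{Step 4- Injectivity in the simplex.}
Let $z\in K$. Let $x(t)$, $t\in\R$, be the positive solution of \eqref{eq:syst} with control $\alpha_z$ and $x(0)=e(\alpha_z)$. By \eqref{eq:identity} and \eqref{eq:wz}, the quantity
\[
\exp(-\lambda t)\,\la\Phi(w^{\alpha_z}(t)),x(t)\ra
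\]
is constant, equal to $\la\Phi(H(z)),e(\alpha_z)\ra$. In particular $\exp(-\lambda t)x(t)$ is bounded.

Let $z'\in K$. Solve \eqref{eq:filter} for $t\le0$ with the same control $\alpha_z$, starting from the point $w(0)=H(z')$ of the cube. By \eqref{eq:identity}, $\exp(-\lambda t)\la\Phi(w(t)),x(t)\ra$ is nonincreasing. As $t\to-\infty$ it tends to the constant above, because $w-w^{\alpha_z}\to0$. Therefore
\begin{equation}\label{eq:graph}
\la\Phi(H(z')),e(\alpha_z)\ra\le\la\Phi(H(z)),e(\alpha_z)\ra,
\end{equation}
with equality only if $P(w(t))=0$ for all $t\le0$.

Suppose that $e(\alpha_z)=e(\alpha_{z'})$. Exchanging $z$ and $z'$ shows that \eqref{eq:graph} is an equality. Lemma \ref{lem:curves} then gives $w(t)=H(\varphi_tz')$ and $\alpha_z(t)=\alpha_{z'}(t)$ for $t\le0$. Both controls are real analytic, so they coincide on $\R$. Hence $z=z'$ by Step 1. A continuous injection of the compact set $K$ is a homeomorphism onto its image, and (i) is proved. \qed

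\subsection{Proof of Corollary \ref{cor:examples}}

For (a), take $M=\R^3$ and let $U$ be a large ball. The three equilibria of the Lorenz equations satisfy {\bf(H2)}.

For (b), take $M=\R^d$ and let $U$ be a compact isolating neighbourhood of the hyperbolic set. We use structural stability \cite{FH}: for every vector field which is close enough to the given one in the $C^1$ norm, the maximal invariant set in $U$ lies in the interior of $U$ and is orbit equivalent to the given set. By the Weierstrass theorem, such a field can be chosen polynomial.

For (c) and (d), let $M=K$ be a product of unit circles. A vector field whose coefficients are trigonometric polynomials is the restriction to $M$ of a polynomial field. This gives (c).

For (d) we use the uniquely ergodic and weakly mixing flow of Appendix \ref{ap:mixing}. By Theorem \ref{th:main}(i) and (iii), the image of its invariant measure is the only regime of any optimal control. The regime of an almost periodic control has discrete spectrum, so it cannot be this measure. \qed

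\section{Growth by unit steps}\label{sec:unit}

Let $\mathcal R_n$ be the open orthant of positive rates $\tau_{j,j+1}$ $(j<n)$ and $\beta_{ij}$ $(1\le i\le j/2,\ j\le n)$. Each of its points defines an irreducible pair with unit steps.

\begin{theorem}\label{th:unit}
Let $\nu_0$ be an ergodic shift-invariant probability measure on $\mA$, and let $\mU$ be a neighbourhood of $\nu_0$ for the weak convergence of measures. For every large enough $n$, there is a nonempty open subset of $\mathcal R_n$ on which every regime of every optimal control belongs to $\mU$.
\end{theorem}

For instance, $\nu_0$ may come from any periodic schedule of incubation and sonication, or from a stationary Markov chain switching between $a$ and $A$.

\begin{proof}
We first choose a polynomial reward which selects $\nu_0$. We then make it appear in the growth rate of a reducible process, and finally perturb the rates.

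\paragraph{Step 1- A polynomial reward.}
The measure $\nu_0$ is an extreme point of the compact convex set of invariant probability measures. Choquet's lemma \cite[Proposition 25.13]{Cho} states that the open half-spaces containing an extreme point cut out a basis of its neighbourhoods. So there are $\psi\in C(\mA)$ and $\eta\in(0,1)$ such that, for invariant $\nu$,
\begin{equation}\label{eq:slice}
\int\psi\,d\nu\ge\int\psi\,d\nu_0-4\eta\quad\Longrightarrow\quad\nu\in\mU .
\end{equation}

For $l\ge1$, let $u_l$ be the bounded solution of $\dot u_l=\alpha-lu_l$. It lies in $[a/l,A/l]$. The numbers $u_l(0)=\int_{-\infty}^0\exp(ls)\alpha(s)\,ds$ determine $\alpha$ on $(-\infty,0]$. By the Stone-Weierstrass theorem, $\psi$ is uniformly close to a continuous function of $\alpha|_{(-\infty,t_0]}$ for some $t_0$. By the same theorem, it is then within $\eta/2$ of a polynomial $P_0(u_1(t_0),\dots,u_k(t_0))$, for some $k$.

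Choose $c_0$ such that $P_0+c_0\ge2$ at the origin and on the box $\prod_l[a/l,A/l]$. Put
\[
P=(P_0+c_0)\big(1-(1-u_1/A)^r\big).
\]
For large $r$ we have $P\ge1$ on the box, and
\begin{equation}\label{eq:approx}
\Big|\int P(u(0))\,d\nu-\int\psi\,d\nu-c_0\Big|\le\eta\qquad\text{for every invariant }\nu .
\end{equation}

As $P(0)=0$, we may write $P=\sum_{\kappa\ne0}P_\kappa u^\kappa$. Let $Q=\sum_\kappa P_\kappa u^\kappa/(\sum_ll\kappa_l)$ and $W=\sum_l\partial_lQ$. Then
\begin{equation}\label{eq:cobord}
\alpha\,W(u)=P(u)+\frac d{dt}Q(u),\qquad W(0)=\frac rA\,(P_0(0)+c_0)>0 .
\end{equation}

\paragraph{Step 2- A reference process.}
Let $p_0=1,p_1,\dots,p_N$ be the monomials in $u$ of degree at most $\deg P$, listed by nondecreasing degree. Let $n\ge5N+6$, $n_0=\lfloor(n-N)/2\rfloor$ and $J=n-n_0$. We call a size \emph{active} if it is at least $n_0$. The active sizes are $n-j$, $0\le j\le J$.

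Extend the list by a second copy, $p_{N+2+i}=p_i$ for $1\le i\le N$, and by $p_j=0$ for the remaining $j\le J$. For $j\ge1$ we can write
\begin{equation}\label{eq:monomials}
\frac d{dt}p_j(u)=-t_jp_j(u)+\alpha\sum_{i<j}c_{ji}\,p_i(u),
\end{equation}
where $t_j\ge1$, $c_{ji}\ge0$, and $c_{ji}=0$ for $j>2N+2$. We also write $W=\sum_jW_jp_j$, putting the positive coefficients on $0\le j\le N$ and the negative ones on $N+3\le j\le2N+2$.

Let $\delta>0$ be small and $\epsilon=\delta^{2J+1}$. The reference rates are the sums of the following contributions, and all other rates are zero.
\begin{itemize}
\item For $1\le j\le J$, the size $n-j$ grows by one unit at rate $t_j$.
\item For $i<j$, the size $n-i$ splits into $n-j$ and $j-i$ at rate $c_{ji}\delta^{j-i}$. The second fragment is inactive, because $2N+2<n_0$.
\item For $1\le j\le J$, the size $n-j$ splits into two halves, rounded down and up, at rate $\epsilon\delta^{-j}|W_j|$. If $W_j>0$, then $n-j\ge2n_0$ and both halves are active. If $W_j<0$, then $n-j\le2n_0-2$ and both are inactive.
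\item All the splittings of the size $n$ receive a common positive rate. It is chosen so that those with two active fragments have total rate $\epsilon W_0$.
\end{itemize}

Let $\Sigma=\sum_{l\ge n_0}x_l$ and $Y_j=\delta^{-j}x_{n-j}/\Sigma$. Counting active fragments gives
\[
\dot\Sigma=\epsilon\,\alpha\,\Sigma\sum_jW_jY_j .
\]
As long as $Y$ stays in a fixed bounded set, we have $Y_0=1+O(\delta)$ and
\[
\dot Y_j=-t_jY_j+\alpha\sum_{i<j}c_{ji}Y_i+O(\delta)\qquad(j\ge1).
\]
Indeed, the inflow by growth and the outflow by splittings of the first kind carry a factor $\delta$, and the remaining terms are $O(\epsilon\delta^{-2J})$.

Start from $\Sigma=1$ and $Y_j=p_j(u(0))$ for $j\ge1$, with no inactive polymers. Subtract \eqref{eq:monomials} and use induction on $j$. This gives $Y_j-p_j(u)=O(\delta)$ as long as all these differences are at most $1$. For small $\delta$ the estimate therefore holds for all $t\ge0$, uniformly in $\alpha$. By \eqref{eq:cobord}, we can fix $\delta$ so that $x_n\ge\Sigma/2$ and
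\begin{equation}\label{eq:Sigma}
\Big|\frac d{dt}\big(\log\Sigma-\epsilon Q(u)\big)-\epsilon P(u)\Big|\le\frac{\epsilon\eta}2 .
\end{equation}

\paragraph{Step 3- Perturbation of the rates.}
Constants may now depend on $\delta$, but not on $\alpha$. Since $P\ge1$, estimate \eqref{eq:Sigma} implies $\int_0^t\Sigma\le C\Sigma(t)$. The inactive sizes satisfy $\dot x_l\le C\Sigma$, so $x_l\le C\Sigma$ for every $l$.

Every size $l<n$ is a fragment of the size $n$, so $\dot x_l\ge\Sigma/C-Cx_l$. Also $|\dot\Sigma|\le C\Sigma$. Hence all components of $x(t)$ are comparable to $\Sigma(t)$ for $t\ge1$.

Let $(G',F')$ have rates in $\mathcal R_n$ close to the reference rates. Such rates form a nonempty open set. If they are close enough, then for all $l$ and all $t\ge1$,
\[
\big|\big((G'-G)x+\alpha(F'-F)x\big)_l\big|\le\frac{\epsilon\eta}2\,x_l .
\]
Thus $\exp(\epsilon\eta t/2)x(t)$ is a supersolution of the perturbed system for $t\geq1$, and $\exp(-\epsilon\eta t/2)x(t)$ is a subsolution. By comparison, \eqref{eq:harnack} and \eqref{eq:Sigma}, every nonzero nonnegative solution $x'$ of the perturbed system satisfies
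\[
\Big|\log\frac{\la m,x'(T)\ra}{\la m,x'(0)\ra}-\epsilon\int_0^TP(u(t))\,dt\Big|\le\epsilon\eta T+C .
\]

Apply this first to a $\nu_0$-typical control, and then to an optimal control having a regime $\nu$. We obtain
\[
\int P(u(0))\,d\nu_0-\eta\ \le\ \frac{\lambda_{HJ}}\epsilon\ \le\ \int P(u(0))\,d\nu+\eta .
\]
By \eqref{eq:approx} and \eqref{eq:slice}, we conclude that $\nu\in\mU$.
\end{proof}

\section{Discussion and perspectives}\label{sec:persp}

We review the restrictions one at a time.
\begin{description}
\item[(H1)] This assumption is used to exclude the orbits which leave $U$. The polynomial nature of $X$ is what makes the space $E$, and hence the number of sizes, finite. We make no claim about the exact realization of general smooth flows.
\item[(H2)] Some restriction on equilibria is necessary. They correspond to distinct constant controls, so they must form a set which embeds in an interval. Our condition is probably not the weakest possible.
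\item[Robustness.] Theorem \ref{th:main} concerns particular rates, and a perturbation may favour some orbits of $K$ over others. Theorem \ref{th:unit} holds on open sets, but it prescribes the statistics only approximately. We do not know whether the exact statement holds with unit steps.
\item[Number of sizes.] The construction gives $n=6\binom{k+\deg P}{k}-1$, which is large, and we have not bounded $\deg P$. By \cite{BM}, the behaviour in Corollary \ref{cor:examples}(d) requires $n\ge4$. The smallest possible $n$ is unknown.
\item[Kernels.] Both theorems use the freedom to choose the $\beta_{ij}$. They show that positivity, binary splitting and the two conservation laws do not suffice to make optimal protocols simple. They do not address prescribed kernels, such as uniform breakage.
\end{description}

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:embedding}}\label{ap:embedding}

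Injectivity and immersion follow from a dimension count, as in \cite{Tak}. Properness on the complex variety needs an additional estimate.

We use three facts from \cite[Chapter 2]{BCR}. The dimension of a semialgebraic set does not increase under a semialgebraic map. It is unchanged by taking the closure. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth. The first fact has the following consequence.
\begin{quote}
$(**)$ Consider a semialgebraic family of linear subspaces of $\mV_r$, each of codimension at least $q$, indexed by a set of real dimension less than $q$. Then its union has measure zero.
\end{quote}
Let $\mV_r^\C$ be the complexification of $\mV_r$, with the Euclidean norm on coefficients. A subspace of $\mV_r^\C$ of complex codimension $k$ meets $\mV_r$ in a subspace of real codimension at least $k$.

If $X(z)\ne0$, then $g\mapsto J_g(z)$ maps the complex polynomials of degree less than $k$ onto $\C^k$. To see this, take the powers of an affine function $\ell$ with $\ell(z)=0$ and $X\ell(z)\ne0$.

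\emph{Injectivity.} Let $z\ne z'$ be points of $\Omega$ with $z\notin Z_0$. Take an affine $\ell$ with $\ell(z)=1$ and $\ell(z')=0$. For $h=\ell^kg$ we have $J_h(z')=0$, while $J_h(z)$ is arbitrary. So for $r\ge2k$, the condition $J_h(z)=J_h(z')$ has codimension at least $k$ in $\mV_r$. The pairs $(z,z')$ form a set of real dimension $4d<k$, and $(**)$ applies. The finitely many points of $Z_0$ are separated by almost every $h$.

\emph{Immersion.} Let $z\in\Omega\setminus Z_0$ be real, and let $v$ be a real unit vector. For $0\le i\le k-2$, the functional $h\mapsto d(X^ih)_z\,v$ has order exactly $i+1$, with leading part $D^{i+1}h(v,X,\dots,X)$. These $k-1$ functionals are therefore independent. The pairs $(z,v)$ form a set of dimension $2d-1<k-1$, and $(**)$ applies.

At $z\in Z_0$ we have $d(X^ih)_z=dh_z\circ(DX(z))^i$. The eigenvalues of $DX(z)$ are simple. So these forms span the dual space as soon as $dh_z$ annihilates no complex eigenvector, and this holds for almost every $h$.

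\emph{Properness.} Let $\Omega'=\{z\in\Omega:|\zeta|\ge\rho'\}$, with $\rho'\ge1$ so large that $\Omega'$ avoids $Z_0$. For $z\in\Omega'$, the map $g\mapsto J_g(z)$ from $\mV_k^\C$ to $\C^k$ is onto. The norm of its minimal right inverse is a continuous semialgebraic function of $\zeta$, so it is at most $C|\zeta|^{s}$ for some $s$.

Let $\zeta_l$ be a coordinate of largest modulus at the point $z$, and put $f=\zeta_l^{\,r-k}$. Leibniz's rule gives
\[
J_{fg}(z)=f(z)\,B\,J_g(z),
\]
where $B$ is the unipotent triangular matrix with entries $\binom ij X^{i-j}f/f$. These entries are polynomials of degree less than $k$ in the ratios $X^i\zeta_l/\zeta_l$, $i<k$, and only their coefficients depend on $r$. Hence $|B^{-1}|\le C_r|\zeta|^{s'}$, with $s'$ independent of $r$.

Take $r\ge k+s+s'+1$. Then every $b\in\C^k$ equals $J_h(z)$ for some $h=fg\in\mV_r^\C$ of norm at most $C_r|b|/|\zeta|$. Let $N_z$ be the kernel of $h\mapsto J_h(z)$ in $\mV_r^\C$. We have shown that
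\[
\mathrm{dist}(h,N_z)\le C_r\,\frac{|J_h(z)|}{|\zeta|}\qquad(z\in\Omega',\ h\in\mV_r).
\]

Let $\Gamma$ be the closure of $\{N_z:z\in\Omega'\}$ in the Grassmannian of subspaces of codimension $k$. It is compact and semialgebraic, of real dimension at most $2d<k$. If $J_h$ stays bounded along a sequence with $|\zeta|\to+\infty$, the last estimate shows that $h$ belongs to some $N\in\Gamma$. By $(**)$, such polynomials $h$ form a null set. \qed

\section{A weakly mixing polynomial flow}\label{ap:mixing}

Weakly mixing analytic time changes of linear flows are due to Shklover \cite{Shk}. We need one whose speed is a trigonometric polynomial, so we include a proof.

\begin{proposition}
For a residual set of $\omega\in\R$, the flow of
\[
X=(2+\cos\theta_1)(2+\cos\theta_2)\,(\partial_{\theta_1}+\omega\,\partial_{\theta_2})
\]
on the two-dimensional torus is uniquely ergodic and weakly mixing.
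\end{proposition}

\begin{proof}
Let $\sigma=(2+\cos\theta_1)^{-1}(2+\cos\theta_2)^{-1}$. The probability measure $\mu$ proportional to $\sigma\,d\theta$ is invariant for every $\omega$. When $\omega$ is irrational it is the only one, since the flow is a time change of a uniquely ergodic flow.

Let $f$ be continuous with $\int f\,d\mu=0$. Let $I(\omega,f)$ be the norm in $L^2(\mu\otimes\mu)$ of the projection of $f\otimes\bar f$ on the functions invariant under $\varphi_t\times\varphi_t$. By the mean ergodic theorem, it is the infimum over $T$ of the norms of the time averages on $[0,T]$. So it is upper semicontinuous in $\omega$.

Let $\omega=p/q$ in lowest terms. All orbits are closed, and they are labelled by $p\theta_1-q\theta_2$. The period is an analytic function of this label. Its first Fourier coefficient is a nonzero multiple of $\hat\sigma(p,-q)=\frac13(\sqrt3-2)^{|p|+|q|}$, so it is not constant. Thus almost every pair of orbits has incommensurable periods.

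It follows that $I(\omega,f)=\|f^*\|^2_{L^2(\mu)}$, where $f^*$ is the time average of $f$ along each orbit. This average is the ratio of the means of $f\sigma$ and $\sigma$ on a closed line of slope $p/q$. It tends uniformly to $0$ as $q\to+\infty$.

The sets $\{\omega:I(\omega,f)<1/j\}$ are therefore open and dense. For a residual set of $\omega$ we get $I(\omega,f)=0$ for all $f$ in a countable dense family. If $g$ is an eigenfunction of mean zero, then $g\otimes\bar g$ is invariant. So $g$ is orthogonal to all these $f$, and $g=0$.
\end{proof}

\end{document}
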